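\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\begin{document}
\title{Sharp Constants and Adaptation for Multivariate Jumps Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the discontinuity set of a piecewise continuous signal on $[0,1]^d$ from $n$ noisy values, when this set has positive $\mu$-reach. Henneuse (2024) obtained a Hausdorff error of order $\mu^{-1}(\log n/n)^{1/d}$, with an extra diverging factor if $\mu$ or the noise level is unknown. We show that the problem is governed by the volume of an explicit convex body. This gives the minimax Hausdorff risk within a factor $4$, for all $d\geq2$ and all $\mu<1$, and the factor tends to $1$ as $\mu\to1$. In particular, the true dependence on $\mu$ is $(\sqrt{1-\mu^2}/\mu)^{1-1/d}$. For interior jump sets of bounded area, corners and junctions included, we find the exact asymptotic width of the thinnest confidence region and the exact exponent of its error probability. Finally, a single estimator is within a factor $7$ of the minimax risk without knowing $\mu$, the noise level or the size of the jumps.
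\end{abstract}

\section*{Introduction}
Locating the edges of a noisy image is a standard problem of non-parametric statistics. In its usual formulation, a signal $f$ on $Q=[0,1]^d$ is sampled at the $n=N^d$ nodes of a regular grid,
\begin{equation}\label{model}
X_i=f(x_i)+\sigma\varepsilon_i,
\end{equation}
where $\sigma>0$ and the $\varepsilon_i$ are i.i.d.\ $\mathcal N(0,1)$. The target is the set $D_f$ of the points where $f$ is discontinuous.

The classical minimax theory concerns a single edge with a regular parametrization \citep{KT93,MT95}. For a smooth jump curve in the plane, \citet{BEH19} build asymptotic confidence sets.

Several works allow more general edges. \citet{Qiu02} estimates $D_f$ as a point set, away from its singular points. \citet{GV23} prove consistency for a relaxation of the Mumford--Shah functional. \citet{KO26} obtain nearly optimal rates for planar regions with corners, for the symmetric difference loss.

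Our starting point is \citet{H24}, who controls $D_f$ only through its $\mu$-reach \citep{CCL09}. This covers corners and junctions. It also covers all closed $C^1$ hypersurfaces and some non-rectifiable sets \citep[see][]{BFT26}. Suppose that the jumps exceed a known level $l$. His Theorem~1 and its proof give a histogram estimator such that, with probability at least $1-2r_n$,
\begin{equation}\label{old}
D_f\subset\hat D\subset D_f^{2r_n},\qquad 2r_n=\frac{4(1+\sqrt d)}{\mu}\left(\frac{1024\,\sigma^2\log n}{l^2n}\right)^{1/d},
\end{equation}
where $D_f^r$ is the $r$-offset of $D_f$. The Hausdorff bound and the topological results of that paper are deduced from these inclusions. If $\mu$ or $\sigma$ is unknown, $r_n$ is multiplied by a diverging sequence. The accompanying lower bound concerns only the order in $n$. We know of no later improvement on these classes.

\subsection*{Contribution}
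We introduce an explicit volume $V(\mu)$, of order $(\mu/\sqrt{1-\mu^2})^{d-1}$, and set
\begin{equation}\label{rate}
\rho_n=\left(\frac{\sigma^2\log n}{l^2\,V(\mu)\,n}\right)^{1/d},\qquad c_*=\left(\frac{8(d-1)}{d}\right)^{1/d}.
\end{equation}
We improve \eqref{old} in three ways.
\begin{itemize}
\item On the whole class, the minimax Hausdorff risk lies asymptotically between $c_*\rho_n/2$ and $16^{1/d}\rho_n$. The lower constant is attained in the limit $\mu\to1$. So the factor $1/\mu$ in \eqref{old} has the wrong order both as $\mu\to0$ and as $\mu\to1$.
\item For interior jump sets of bounded area, and for every $\mu<1$, the smallest radius for which the inclusions in \eqref{old} can be guaranteed is equivalent to $c_*\rho_n$. At radius $c\rho_n$, with $c>c_*$, the minimax probability of failure is $n^{-(c^d-c_*^d)/8+o(1)}$.
\item The diverging factor is unnecessary. The order $\rho_n$ is reached without knowing $\mu$, $\sigma$ or $l$.
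\end{itemize}

Two general ideas are borrowed. Retaining the signals whose residuals pass local tests, and possibly selecting the simplest one, is the approach of \citet{DK01} and \citet{FMS14}. Reading an exact constant from a deterministic extremal problem is familiar in sup-norm estimation \citep{K93,D94}. Our main work is to solve the extremal problem attached to the $\mu$-reach, where the edges need not be graphs and the levels meeting at a junction are unknown.

Section~\ref{sec:frame} sets the framework. Section~\ref{sec:jumps} contains the upper and lower bounds, and Section~\ref{sec:adapt} treats adaptation. All proofs are in the appendix.

\section{Framework}\label{sec:frame}
Let $d\geq2$. We divide $Q$ into $n$ closed cubes of side $1/N$, the pixels, and suppose that $x_i$ lies in the $i$-th pixel. We write $B(x,t)$ for the open Euclidean ball and $v_d=\Vol B(0,1)$. For $E\subset\mathbb R^d$, $d_E$ is the distance to $E$ and $E^r=\{x\in\mathbb R^d:d_E(x)\leq r\}$. We abbreviate $d_f=d_{D_f}$.

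Let $K$ be compact and $x\notin K$, and let $\Gamma(x)$ be the set of points of $K$ nearest to $x$. The one-sided derivative of $d_K$ at $x$ along $v$ is $\min_{p\in\Gamma(x)}\langle v,x-p\rangle/d_K(x)$. The generalized gradient $\nabla_K$ of \citet{L04} has norm
\begin{equation}\label{grad}
|\nabla_K(x)|=\max_{|v|\leq1}\ \min_{p\in\Gamma(x)}\frac{\langle v,x-p\rangle}{d_K(x)}.
\end{equation}
The condition $\operatorname{reach}_\mu(K)\geq R$ means that $|\nabla_K|\geq\mu$ on $\{0<d_K<R\}$.

Fix $\mu\in(0,1]$, $R>0$, $l>0$ and a continuous non-decreasing $\omega$ with $\omega(0)=0$. The class $\F=\F_d(\omega,\mu,R,l)$ consists of the signals that satisfy the following assumptions.
\begin{itemize}
\item \textbf{A1.} $D_f$ is non-empty, and $Q\setminus D_f$ is a finite disjoint union of sets $M_i$, open in $Q$, whose closures cover $Q$. We call them the regions of $f$. If $x,y\in M_i$ and $|x-y|<R$, then $|f(x)-f(y)|\leq\omega(|x-y|)$. We denote by $f_i$ the continuous extension of $f|_{M_i}$ to $\overline{M_i}$.
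\item \textbf{A2.} For each $x\in Q$, $f(x)=f_i(x)$ for some $i$ with $x\in\overline{M_i}$.
\item \textbf{A3.} With $K_f=D_f\cup\partial Q$, we have $|\nabla_{K_f}(x)|\geq\mu$ whenever $x\in Q\setminus K_f$ and $d_f(x)<R$.
\item \textbf{A4.} For each $x\in D_f$, there are $i,j$ with $x\in\overline{M_i}\cap\overline{M_j}$ and $|f_i(x)-f_j(x)|\geq l$.
\end{itemize}
These are the assumptions of \citet{H24}, with the role of $\partial Q$ made explicit. He asks that $\operatorname{reach}_\mu(\bigcup_i\partial M_i)\geq R$. With boundaries taken in $\mathbb R^d$, this implies \textbf{A3}. With boundaries relative to $Q$, it implies \textbf{A3} when $D_f$ is at distance at least $2R$ from $\partial Q$. Some condition at $\partial Q$ is needed: otherwise a region could be an arbitrarily small corner of the cube, and no estimator would be uniformly consistent.

The subclass $\F^S\subset\F$ is defined by one more assumption.
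\begin{itemize}
\item \textbf{A5.} $D_f$ is at distance at least $R$ from $\partial Q$, and $\Vol(D_f^t)\leq St$ for $0<t\leq1$.
\end{itemize}
Any finite union of compact Lipschitz hypersurfaces satisfies this volume bound for some $S$, so corners and junctions remain allowed.

An estimator is a random non-empty compact subset of $Q$. For a class $\G$, and with $d_H$ the Hausdorff distance, we consider
\[
\mathcal R_n(\G)=\inf_{\hat D}\sup_{f\in\G}\mathbb E_f\,d_H(\hat D,D_f),\qquad
\mathcal E_n(\G,r)=\inf_{\hat D}\sup_{f\in\G}\Big(1-\mathbb P_f\big(D_f\subset\hat D\subset D_f^r\big)\Big).
\]
All parameters are fixed as $n\to\infty$, and limits in $\mu$ are taken afterwards. Unless stated otherwise, $\mu<1$.

\section{Jumps estimation}\label{sec:jumps}
Let $\alpha=\arcsin\mu$, let $e$ be a unit vector and let $C=\{z:\langle z,e\rangle\geq|z|\cos\alpha\}$. The volume that appears in \eqref{rate} is
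\[
V(\mu)=\Vol(L),\qquad L=C\cap(-C)^1 .
\]
Thus $L$ is the part of the cone $C$ within distance $1$ of the opposite cone. For $\mu\leq1/\sqrt2$ it is the sector $C\cap\overline B(0,1)$, and then $V(\mu)=\arcsin\mu$ in the plane. In general, $V(\mu)$ is comparable to $(\tan\alpha)^{d-1}$, with constants depending only on $d$ (Lemma~\ref{l:cone}).

The proof of \eqref{old} detects a region through one cube inscribed in it. At distance $r$ from a jump, this cube has volume of order $(\mu r)^d$. But the region contains a cap of angular radius $\alpha$ on \emph{every} small sphere centered at the jump, although the axis of the cap may turn with the radius. We use a statistic that collects all these caps without knowing their axes.

Let $m=\lceil(\log n)^{3/(4d)}\rceil$ and $w_n=(\log n)^{5/(4d)}/N$. Along each axis, group the pixels into consecutive blocks of length between $m$ and $2m$. The resulting closed boxes are called cells. For $u\in\mathbb R^n$, or a function $u$ evaluated on the grid, let $\bar u_H$ and $s_H(u)$ be the mean and the standard deviation of $u$ over the $n_H=n\Vol(H)$ pixels of the cell $H$. Define
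\[
\|u\|_H^2=\sum_{H'\,:\,\operatorname{dist}(H,H')\leq w_n}n_{H'}\,\bar u_{H'}^2,\qquad \hat\sigma=\operatorname*{median}_H\ s_H(X).
\]
Given $a>0$, a signal $g$ is \emph{accepted} if
\[
\|X-g\|_H^2<\begin{cases}2a\hat\sigma^2\log n&\text{for every cell $H$ that meets }D_g^{w_n},\\ 4a\hat\sigma^2\log n&\text{for every other cell.}\end{cases}
\]
Let $\A$ be the set of accepted members of a class $\G$, and let $[E]$ be the union of the cells that meet a set $E$. Our estimator is
\[
\hat D=\bigcup_{g\in\A}[D_g].
\]
All our estimators return $Q$ if no candidate is accepted. They are measurable, because for each union of cells $E$ the event $\{\exists g\in\A:[D_g]=E\}$ is open in $X$.

We attach two numbers to $\G$. The constant $c_d$ below depends only on $d$.
\begin{center}
\begin{tabular}{lcc}
Class $\G$&$\gamma$&$\kappa$\\ \hline
$\F$, with $\mu\leq\sqrt3/2$&$d$&$16$\\
$\F$, with $\mu>\sqrt3/2$&$\min\big(d,\ d-1+c_d/|\log(1-\mu^2)|\big)$&$8$\\
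$\F^S$&$d-1$&$8$
\end{tabular}
\end{center}

\begin{thm}\label{t:up}
Let $a>\gamma/d$ and $c>(\kappa a)^{1/d}$. Then
\[
\inf_{f\in\G}\mathbb P_f\left(D_f\subset\hat D\subset D_f^{c\rho_n}\right)\geq1-n^{\gamma/d-a+o(1)} .
\]
If $a>1$, the inclusions hold for all $f\in\G$ at once, on an event that depends only on the noise and has probability at least $1-n^{1-a+o(1)}$.
\end{thm}

For example, let $d=2$ and $\mu\leq1/\sqrt2$, and take $(\sigma/l)\sqrt{\log n/n}$ as the unit of length. The radius in \eqref{old} is about $309/\mu$. Theorem~\ref{t:up} with $a=2$ gives $5.7/\sqrt{\arcsin\mu}$ on the whole class, with failure probability $n^{-1+o(1)}$ and without knowledge of $\sigma$.

The next bound, in expectation, is proved together with Theorem~\ref{t:up} in Appendix~\ref{a:up}.

\begin{crl}\label{c:up}
We have $\limsup_n\mathcal R_n(\G)/\rho_n\leq(\kappa\gamma/d)^{1/d}$. If $\mu>\sqrt3/2$, the right-hand side can be divided by $1+\mu$.
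\end{crl}

The lower bounds are proved in Appendix~\ref{a:low}. They hold a fortiori on $\F$.

\begin{thm}\label{t:low}
Let $R\leq1/100$, and let $S$ be larger than a constant depending on $d$ and $\mu$. If $c<c_*$, then $\mathcal E_n(\F^S,c\rho_n)\to1$. If $c>c_*$, then $\mathcal E_n(\F^S,c\rho_n)\geq n^{-(c^d-c_*^d)/8+o(1)}$. Moreover, $\liminf_n\mathcal R_n(\F^S)/\rho_n\geq c_*/2$.
\end{thm}

For such $R$ and $S$, letting $a\uparrow c^d/8$ in Theorem~\ref{t:up} gives
\[
\mathcal E_n(\F^S,c\rho_n)=\begin{cases}1-o(1)&\text{if }c<c_*,\\ n^{-(c^d-c_*^d)/8+o(1)}&\text{if }c>c_*.\end{cases}
\]
On the whole class, the ratio between our two bounds on $\mathcal R_n(\F)$ is at most $2(2d/(d-1))^{1/d}\leq4$. It tends to $1$ as $\mu\to1$, because $\gamma\to d-1$.

The classes decrease with $\mu$, and $V(\mu)\to\infty$ as $\mu\to1$. Hence the risk at $\mu=1$ is $o((\log n/n)^{1/d})$. So the lower bound of \citet[Theorem~2]{H24}, stated for $\mu\in(0,1]$, has to be restricted to $\mu<1$.

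\section{Adaptive estimation}\label{sec:adapt}
The estimator $\hat D$ uses $\mu$, $R$ and $l$. To dispense with them, we take $a=2$ and go through a slowly growing list of triples $(\mu,R,l)$. Among the triples whose class contains an accepted signal $g$, we keep one that maximizes $l^2V(\mu)$, and we return $\tilde D=[D_g]$. Appendix~\ref{a:adapt} specifies the list and proves the two results of this section.

\begin{thm}\label{t:adapt}
The estimator $\tilde D$ depends only on the data, $d$ and $\omega$. For all $\mu\in(0,1)$ and all $R,l,\sigma>0$,
\[
\limsup_n\ \sup_{f\in\F_d(\omega,\mu,R,l)}\frac{\mathbb E_f\,d_H(\tilde D,D_f)}{\rho_n}\leq\frac{2}{\sqrt3}\,32^{1/d}.
\]
\end{thm}

This is less than $7$ times the lower bound $c_*/2$, in every dimension. Since $R$ is free, only the behavior of $\omega$ near $0$ matters. The estimator built with one slow modulus, such as $1/\log\log(1/t)$, therefore covers all H\"older moduli. The dependence on $\omega$ cannot be removed entirely.

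\begin{prp}\label{p:no}
Fix $\mu$, $\sigma$ and $R\leq1/100$. No sequence of estimators has a maximal Hausdorff risk over $\F_d(\omega,\mu,R,l)$ that tends to $0$ for every $\omega$ and every $l$.
\end{prp}

\section{Conclusion}
Under a $\mu$-reach condition, the accuracy of jumps detection is set by the single quantity $l^2V(\mu)/\sigma^2$, and it can be reached up to an absolute factor without knowing this quantity. By the stability theorem \citep{CCGGO09}, our Hausdorff upper bounds also bound the bottleneck error for the persistence diagrams of the offsets of $D_f$, which are studied by \citet{H24}.

For fixed $\mu$, we have not found the exact constant of $\mathcal R_n$, nor the exact threshold of $\mathcal E_n$ without \textbf{A5}. Our estimators search over a class of signals, and we make no claim about their computational cost.

\appendix
\section{Geometric lemmas}\label{a:geo}
The goal of this section is Lemma~\ref{l:overlap}, a sharp lower bound on the overlap between regions of two signals. We write $V=V(\mu)$ and $V_0=V_0(\mu)=\Vol(C\cap B(0,1))$. We often use two consequences of \textbf{A1}: a connected subset of $Q\setminus D_f$ lies in one region, and $\overline M\setminus M\subset D_f$ for each region $M$.

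\begin{lmm}\label{l:cone}
(a) $V=V_0$ if $\alpha\leq\pi/4$, and $V\leq(2/\sqrt3)^dV_0$ if $\alpha\leq\pi/3$.

(b) Let $\alpha\geq\pi/4$, $s_1,s_2\geq0$ and $s=s_1+s_2>0$. Then $C^{s_1}\cap(-C)^{s_2}$ lies in $\overline B(0,s/\cos\alpha)$ and has volume at least $Vs^d$.

(c) $V(\mu)/(\tan\alpha)^{d-1}$ is bounded away from $0$ and $\infty$ for $\mu\in(0,1)$.
\end{lmm}
\begin{proof}
(a) A vector $z\in C$ makes an angle at least $\pi-2\alpha$ with every vector of $-C$. So $d_{-C}(z)=|z|$ in the first case, and $d_{-C}(z)\geq|z|\sqrt3/2$ in the second.

(b) The polar cone $C^\circ$ has axis $-e$ and half-angle $\pi/2-\alpha$, so $C^\circ\subset-C$. Put $\lambda(z)=|z|\sin(\angle(z,e)-\alpha)$. Then $\{\lambda\leq t\}=C-te/\mu$, and $d_C\geq\max(\lambda,0)$ with equality outside $C^\circ$. Hence, for $t>0$,
\[
C^t=(C-te/\mu)\setminus tP,\qquad P=(C-e/\mu)\setminus C^1\subset C^\circ\cap\overline B(0,1/\mu).
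\]
The double cone $(C-s_1e/\mu)\cap(s_2e/\mu-C)$ contains $0$. It has diameter $s/\cos\alpha$ and volume $\beta s^d$, where $\beta=v_{d-1}(\frac12\tan\alpha)^{d-1}/(d\mu^d)$. Since $P\subset-C$, we have $V=\Vol(C^1\cap-C)=\beta-\Vol P$. Therefore
\[
\Vol\big(C^{s_1}\cap(-C)^{s_2}\big)\geq\beta s^d-(s_1^d+s_2^d)\Vol P\geq Vs^d .
\]

(c) $V$ is continuous and positive. By (a), $V\sim v_{d-1}\mu^{d-1}/d$ as $\mu\to0$. By the proof of (b), $V=\beta-O(1)$ as $\mu\to1$.
\end{proof}

Part (a) of the next lemma is a variant of Lemma~3.1 of \citet{CCLT07}, which is also the geometric tool of \citet{H24}.

\begin{lmm}\label{l:cap}
Let $M$ be a region of $f\in\F$, $x\in\overline M$ and $\delta=d_{K_f}(x)$.

(a) If $0<t<R-d_f(x)$, there is $y$ with $|y-x|=t$ and $B(y,\delta+\mu t)\subset M$. If $\delta>0$, one can take $y$ in the connected component $U$ of $x$ in $\overline B(x,t)\cap\{d_{K_f}\geq\delta\}$.

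(b) If $\delta<s<(R-d_f(x))\cos\alpha$, then $M\cap\partial B(x,s)$ contains an open cap of angular radius $\alpha+\arcsin(\delta/s)$. In particular,
\begin{equation}\label{density}
\Vol(M\cap B(x,s))\geq V_0s^d\qquad\text{for }x\in D_f\cap\overline M\text{ and }s\leq R\cos\alpha .
\end{equation}
\end{lmm}
\begin{proof}
(a) Suppose $\delta>0$. Then $U$ is a compact subset of $M$. For $0<\mu'<\mu$, let $y$ maximize $d_{K_f}(y)-\mu'|y-x|$ over $U$. If $|y-x|<t$, then \textbf{A3} and \eqref{grad} give a unit vector along which $d_{K_f}$ has derivative at least $\mu$ at $y$. A short segment in this direction stays in $U$ and increases the objective, which is impossible. So $|y-x|=t$, and comparison with $x$ gives $d_{K_f}(y)\geq\delta+\mu't$. Let $\mu'\uparrow\mu$ and use compactness. If $\delta=0$, approximate $x$ by points of $M\setminus\partial Q$ and take a limit of the corresponding points $y$.

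(b) Apply (a) with $t=\sqrt{s^2-\delta^2}/\cos\alpha$. For $\varphi=\alpha+\arcsin(\delta/s)$ we have $s\cos\varphi=t\cos^2\alpha-\delta\mu$, so that
\[
s^2+t^2-2st\cos\varphi=(\delta+\mu t)^2 .
\]
Thus $B(y,\delta+\mu t)$ cuts an open cap of radius $\varphi$ on $\partial B(x,s)$. Integrating over the radius gives \eqref{density}.
\end{proof}

The next lemma bounds the volume of the offsets. Its arguments are standard for porous sets \citep[see][]{S91}.

\begin{lmm}\label{l:offset}
(a) For $f\in\F$, $x\in\mathbb R^d$ and $0<t\leq s<R$, we have $\Vol(D_f^t\cap B(x,s))\leq\zeta(t/s)s^d$, where $\zeta$ depends only on $d$ and $\mu$, and $\zeta(0+)=0$. In particular, $\Vol D_f=0$.

(b) $\sup_{f\in\G}\Vol(D_f^t)=O(t^{d-\gamma})$ as $t\to0$.
\end{lmm}
\begin{proof}
(a) Let $t\leq u\leq s$, and let $p$ range over a maximal $4u$-separated subset of $D_f\cap B(x,2s)$. The balls $B(p,5u)$ cover $D_f^t\cap B(x,s)$. The balls $B(p,2u)$ are disjoint. By Lemma~\ref{l:cap}(a), each contains a ball of radius $\mu u/2$ on which $\mu u/2<d_f<2u$. So
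\[
\Vol(D_f^t\cap B(x,s))\leq(10/\mu)^d\,\Vol\big(B(x,4s)\cap\{\mu u/2<d_f<2u\}\big).
\]
For the values $u=s(\mu/4)^j\geq t$, $j\geq0$, the sets on the right are disjoint. Their number tends to infinity as $t/s\to0$, and summing over $j$ proves the claim.

(b) Only the case $\G=\F$, $\mu>\sqrt3/2$ needs a proof. Let $x\in D_f$, $s<R\cos\alpha$ and $t=s/\cos\alpha$. By \textbf{A4} and Lemma~\ref{l:cap}(a), there are unit vectors $e_1,e_2$ such that the balls $B(x+te_i,\mu t)$ are disjoint and miss $D_f$. Thus $|e_1-e_2|\geq2\mu$ and $|e_1+e_2|\leq2\cos\alpha$. If $x+z\in D_f$ and $|z|\leq s$, the inequalities $|z-te_i|\geq\mu t$ give $\langle z,e_i\rangle\leq s\cos\alpha$. Hence $|\langle z,e_1\rangle|\leq3s\cos\alpha$.

So $D_f\cap B(x,s)$ is covered by at most $k_d(\cos\alpha)^{1-d}$ balls of radius $s\cos\alpha$ centered on $D_f$, where $k_d$ depends only on $d$. By iteration, $D_f$ is covered by $O(u^{-\gamma'})$ balls of radius $u$, with $\gamma'=d-1+\log k_d/|\log\cos\alpha|$. Take $c_d=2\log k_d$.
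\end{proof}

\begin{lmm}\label{l:struct}
Let $f\in\F$. There is $\delta_0>0$, depending only on $\mu$ and $R$, such that the following holds.

(a) If $\mu>1/\sqrt2$, then $D_f$ is at distance at least $\delta_0$ from $\partial Q$.

(b) If $\mu>\sqrt3/2$ and $x\in D_f$, then $B(x,\delta_0)$ meets exactly two regions.

(c) Suppose that $\mu>\sqrt3/2$ or $f\in\F^S$. For every $i$ and every $x\in D_f\cap\overline{M_i}$, there is $j$ with $x\in\overline{M_j}$ and $|f_i(x)-f_j(x)|\geq l$.
\end{lmm}
\begin{proof}
(a) Let $s=(R/2)\cos\alpha$, and let $x\in D_f$ be at distance $\delta<s$ from a face of $Q$. By \textbf{A4} and Lemma~\ref{l:cap}(b), $Q\cap\partial B(x,s)$ contains two disjoint open caps of radius $\alpha$. Both lie in the cap of radius $\varphi=\pi/2+\arcsin(\delta/s)$ around the inner normal. Their centers are at least $2\alpha$ apart, and within $\varphi-\alpha$ of this normal. So $\varphi\geq2\alpha$, that is, $\delta\geq s\sin(2\alpha-\pi/2)$.

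(b) If three regions meet $B(x,\delta_0)$, Lemma~\ref{l:cap}(a) with $t=R/2$ gives three disjoint balls of radius $\mu t$ centered in $B(x,t+\delta_0)$. Two of these centers are within $\sqrt3(t+\delta_0)$ of each other. For small $\delta_0$ this is less than $2\mu t$, a contradiction.

(c) The first case follows from (b) and \textbf{A4}. Let $f\in\F^S$. By \textbf{A5}, $\mathcal H^{d-1}(D_f)<\infty$. We use two classical facts \citep[Proposition~3.62 and Theorem~3.61]{AFP00}. An open set whose boundary has finite $\mathcal H^{d-1}$-measure has finite perimeter. A set of finite perimeter has Lebesgue density $0$, $1/2$ or $1$ at $\mathcal H^{d-1}$-almost every point. Together with \eqref{density}, they show that $\mathcal H^{d-1}$-almost every point of $D_f$ lies in the closure of at most two regions.

Let $B$ be a small ball centered at $x$. It contains a ball inside $M_i$ and a translate of that ball inside another region. Each of the parallel segments joining corresponding points meets $D_f\cap\overline{M_i}$. By projection, $\mathcal H^{d-1}(B\cap D_f\cap\overline{M_i})>0$. So $x$ is a limit of points of $D_f\cap\overline{M_i}$ that lie in the closure of only one other region. Along a subsequence this region is a fixed $M_j$. At these points $|f_i-f_j|\geq l$ by \textbf{A4}, and we pass to the limit.
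\end{proof}

\begin{lmm}\label{l:overlap}
Let $M$ and $G$ be regions of $f\in\F$ and $g\in\F$, and let $x\in\overline M\cap\overline G$. Suppose that $x\in D_f$ or $\mu>1/\sqrt2$. If $s=d_f(x)+d_g(x)$ is smaller than a constant depending on $\mu$ and $R$, then
\[
\Vol\big(M\cap G\cap B(x,s/\cos\alpha)\big)\geq Vs^d .
\]
\end{lmm}
\begin{proof}
We may assume $s>0$. If $\mu\leq1/\sqrt2$, then $x\in D_f$ and $Q\cap B(x,s)\subset G$. The result follows from \eqref{density} and Lemma~\ref{l:cone}(a).

Let $\mu>1/\sqrt2$, $s_1=d_f(x)$ and $s_2=d_g(x)$. By Lemma~\ref{l:struct}(a), $s_1=d_{K_f}(x)$ and $s_2=d_{K_g}(x)$. Let $p_1(t)$ and $p_2(t)$ be the proportions of $\partial B(0,t)$ occupied by $C^{s_1}$ and $(-C)^{s_2}$. These traces are the whole sphere if $t\leq s_i$, and caps of radius $\alpha+\arcsin(s_i/t)$ otherwise. Their axes are opposite, so their intersection has proportion exactly $(p_1(t)+p_2(t)-1)_+$.

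By Lemma~\ref{l:cap}(b), for almost every $t<s/\cos\alpha$, the sets $M$ and $G$ occupy proportions at least $p_1(t)$ and $p_2(t)$ of $\partial B(x,t)$. So $M\cap G$ occupies at least $(p_1(t)+p_2(t)-1)_+$. Integrate in $t$ and apply Lemma~\ref{l:cone}(b).
\end{proof}

\section{Proofs of Theorem~\ref{t:up} and Corollary~\ref{c:up}}\label{a:up}
Put $h=(\log n/n)^{1/d}$. The cells have diameter $o(h)$, and $h=o(w_n)$. We call two signals $f$ and $g$ \emph{$T$-close} if $\|f-g\|_H^2\leq2T\log n$ for every cell, and $\|f-g\|_H^2\leq T\log n$ for every cell that meets both $D_f^{w_n}$ and $D_g^{w_n}$. By the triangle inequality, two accepted signals are $8a\hat\sigma^2$-close.

The next three lemmas are deterministic. The number $T>0$ and the classes are fixed, and the symbols $O$ and $o$ are uniform in the signals and the points. For $x\in Q$ and fixed $A,\ell>0$, let
\[
I(x,A,\ell)=h^{-d}\int_{Q\cap B(x,Ah)}\min(|f-g|,\ell)^2 .
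\]
We will use the following remark. Suppose that $x\in\overline{M_i}\cap\overline{M_j}$, that $|f_i(x)-f_j(x)|\geq\ell-o(1)$, and that $x$ lies in a region $G$ of $g$. Then
\begin{equation}\label{half}
I(x,A,\ell)\geq\frac{\ell^2}{2h^d}\min_{k\in\{i,j\}}\Vol\big(M_k\cap G\cap B(x,Ah)\big)-o(1).
\end{equation}
Indeed, $f-g=f_k(x)-g(x)+o(1)$ on $M_k\cap G\cap B(x,Ah)$, and $\min(|p|,\ell)^2+\min(|q|,\ell)^2\geq\frac12\min(|p-q|,\ell)^2$ for all real $p,q$.

\begin{lmm}\label{l:close}
Let $f\in\F_d(\omega,\mu,R,l)$ and $g\in\F_d(\omega,\mu',R',l')$ be $T$-close, and fix $A,\ell>0$.

(a) $d_H(D_f,D_g)=O(h)$.

(b) If $d_f(x)=O(h)$, then $I(x,A,\ell)\leq T+o(1)$.

(c) Let $\mu>\sqrt3/2$, $x\in D_f$, and let $b_1,b_2$ be the two limits of $f$ at $x$. Then every value of $g$ on $B(x,Ah)$ is within $o(1)$ of $\{b_1,b_2\}$.
\end{lmm}
\begin{proof}
Let $H$ be a cell containing $x$. The cells that meet $B(x,Ah)$ all enter $\|\cdot\|_H$, and their total volume is $O(h^d)$. By Lemma~\ref{l:offset}(a), those among them that meet $D_f\cup D_g$ have total volume $o(h^d)$. On any other such cell $H'$, the oscillation of $f-g$ is $o(1)$ by \textbf{A1}, so
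\[
n_{H'}\,\overline{(f-g)}_{H'}^{\,2}\geq n\int_{H'}\big(\min(|f-g|,\ell)^2-o(1)\big).
\]
Since $nh^d=\log n$, summing gives, for every $x\in Q$,
\begin{equation}\label{discrete}
I(x,A,\ell)\leq\|f-g\|_H^2/\log n+o(1).
\end{equation}

(a) If $x\in D_f$ and $d_g(x)\geq Ah$, then \eqref{density}, \eqref{half} and \eqref{discrete} give $l^2V_0(\mu)A^d/2\leq2T+o(1)$. This fails for a large fixed $A$. The same holds with $f$ and $g$ exchanged.

(b) By (a), $d_g(x)=O(h)$ as well. So $H$ meets $D_f^{w_n}$ and $D_g^{w_n}$, and we apply \eqref{discrete}.

(c) Let $z\in B(x,Ah)$ and fix $A'>0$. By (a), \textbf{A2} and Lemma~\ref{l:cap}(a), $B(x,(A+2A')h)$ contains a ball of radius $\mu'A'h$ on which $g=g(z)+o(1)$. On this ball, $f$ is within $o(1)$ of $\{b_1,b_2\}$ by Lemma~\ref{l:struct}(b). Then (b) gives
\[
v_d(\mu'A')^d\min\big(|g(z)-b_1|,|g(z)-b_2|,1\big)^2\leq T+o(1).
\]
As $A'$ is arbitrary, the claim follows.
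\end{proof}

\begin{lmm}\label{l:diam}
If $f,g\in\G$ are $T$-close, then $d_H(D_f,D_g)^d\leq\left(\dfrac{\kappa T}{8l^2V}+o(1)\right)h^d$.
\end{lmm}
\begin{proof}
By symmetry, it is enough to bound $r=d_g(x)$ for $x\in D_f\setminus D_g$. We know that $r=O(h)$. Let $G$ be the region of $g$ containing $x$. Lemma~\ref{l:overlap}, \eqref{half} and Lemma~\ref{l:close}(b) give $l^2Vr^d/2\leq(T+o(1))h^d$. This settles the case $\kappa=16$.

Now let $\kappa=8$. The factor $1/2$ was lost because $g(x)$ might lie between the limits of $f$ at $x$. To recover it, we move to a jump of $f$ that is at least as deep in $G$, and where $g$ nearly equals one of the limits of $f$.

Here $D_g$ stays at a fixed distance from $\partial Q$, so $d_{K_g}(x)=r$. Fix $\eta\in(0,l)$, and then $A$ with $v_d(\mu A)^d\eta^2>T$. Apply Lemma~\ref{l:cap}(a) to $g$ with $t=Ah$, and put $U'=U\cup B(y,\mu Ah)$. This is a connected subset of $G\cap B(x,2Ah)$. It contains $x$, and $d_g\geq r$ on it.

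By Lemma~\ref{l:close}(b) with $\ell=\eta$, and since $\Vol D_f=0$, there is $z\in B(y,\mu Ah)\setminus D_f$ with $|f(z)-g(z)|<\eta$. Let $M_i$ be the region of $f$ containing $z$. The connected set $U'$ meets $M_i$ and contains $x\notin M_i$. So it contains a point $x'\in D_f\cap\overline{M_i}$, and \textbf{A1} gives $|f_i(x')-g(x')|\leq\eta+o(1)$.

By Lemma~\ref{l:struct}(c), there is $j$ with $x'\in\overline{M_j}$ and $|f_j(x')-g(x')|\geq l-\eta-o(1)$. Moreover, $r\leq d_g(x')=O(h)$. Lemma~\ref{l:overlap} for $M_j$ and $G$ at $x'$, followed by Lemma~\ref{l:close}(b), yields
\[
(l-\eta-o(1))^2\,Vr^d\leq(T+o(1))h^d .
\]
Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{lmm}\label{l:center}
Let $\mu>\sqrt3/2$ and $r=bh$, where $b$ is fixed and $l^2V(1+\mu)^db^d>T$. Let $\A\subset\F$ be a non-empty family of pairwise $T$-close signals. For large $n$, the set $Z=\bigcap_{g\in\A}D_g^r$ lies in $Q$ and satisfies $d_H(Z,D_f)\leq r$ for all $f\in\A$.
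\end{lmm}
\begin{proof}
We have $Z\subset D_f^r\subset Q$ by Lemma~\ref{l:struct}(a). Suppose that $x\in D_f$ and that $\overline B(x,r)$ misses $Z$. Let $M_1,M_2$ be the two regions of $f$ at $x$, with limits $b_1,b_2$. For $k=1,2$, put
\[
O_k=\big\{z\in\overline B(x,r):\ d_g(z)>r\text{ and }|g(z)-b_k|<l/2\text{ for some }g\in\A\big\}.
\]
These sets are open in $\overline B(x,r)$. By Lemma~\ref{l:close}(c) they cover it, and each $g$ in the definition of $O_k$ satisfies $g(z)=b_k+o(1)$.

Lemma~\ref{l:cap}(a) gives $y\in M_1\cap\overline B(x,r)$ with $d_f(y)\geq\mu r$. Suppose that $y\in O_2$, with associated signal $g$. Then $(1+\mu)r\leq d_f(y)+d_g(y)=O(h)$. By Lemma~\ref{l:overlap}, $|f-g|\geq l-o(1)$ on a set of volume at least $V(1+\mu)^dr^d$ within distance $O(h)$ of $y$. This contradicts Lemma~\ref{l:close}(b). So $O_1\neq\emptyset$, and likewise $O_2\neq\emptyset$.

By connectedness there is $z\in O_1\cap O_2$, with associated signals $g$ and $g'$. Then $2r\leq d_g(z)+d_{g'}(z)=O(h)$ and $|g(z)-g'(z)|\geq l-o(1)$. The same two lemmas, applied to $g$ and $g'$, give a contradiction.
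\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:up}]
Fix a small $\eta>0$ such that $a'=(1-\eta)a>\gamma/d$ and $c^d>\kappa a(1+\eta)$.

We first control $\hat\sigma$. The variables $s_H(\varepsilon)$ are independent and tend to $1$ in probability, uniformly in $H$. There are at least $n/\log n$ cells. By Hoeffding's inequality, outside an event of probability smaller than any power of $n$, at least three quarters of the cells satisfy $|s_H(\varepsilon)^2-1|\leq\eta/2$. By Lemma~\ref{l:offset}(a), the proportion of cells that meet $D_f$ tends to $0$, uniformly in $f$. On the other cells, $s_H(X)=\sigma s_H(\varepsilon)+o(1)$. So, outside the same event, $|\hat\sigma^2/\sigma^2-1|\leq\eta$ for every $f\in\G$.

Next, $\|\varepsilon\|_H^2$ is chi-squared with $k=O(\sqrt{\log n})$ degrees of freedom. For $0<\theta<1$ and $b>0$, Chernoff's bound gives $\mathbb P(\|\varepsilon\|_H^2\geq2b\log n)\leq(1-\theta)^{-k/2}n^{-\theta b}$. This probability is therefore at most $n^{-b+o(1)}$. By Lemma~\ref{l:offset}(b), at most $n\Vol(D_f^{2w_n})\leq n^{\gamma/d+o(1)}$ cells meet $D_f^{w_n}$. A union bound shows that the event
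\begin{equation}\label{event}
f\text{ is accepted and }\hat\sigma^2\leq(1+\eta)\sigma^2
\end{equation}
fails with probability at most $n^{\gamma/d-a'+o(1)}+n^{1-2a'+o(1)}$. The first term dominates, because $a'>1/2\geq1-\gamma/d$.

On \eqref{event} we have $D_f\subset\hat D$, and the members of $\A$ are pairwise $T$-close with $T=8a(1+\eta)\sigma^2$. Lemma~\ref{l:diam} gives $d_H(D_f,D_g)^d\leq(\kappa a(1+\eta)+o(1))\rho_n^d$ for all $g\in\A$. The cells have diameter $o(\rho_n)$, so $\hat D\subset D_f^{c\rho_n}$. Letting $\eta\to0$ proves the first claim.

For the second claim, require $\|\varepsilon\|_H^2<2a'\log n$ for all cells. This event does not depend on $f$, and it fails with probability at most $n^{1-a'+o(1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:up}]
Fix $a>\gamma/d$. If $\mu\leq\sqrt3/2$, let $D^*=\hat D$ and $c>(\kappa a)^{1/d}$. If $\mu>\sqrt3/2$, let $D^*$ be a non-empty union of cells that minimizes $\max_{g\in\A}d_H(D^*,[D_g])$, and let $c>(8a)^{1/d}/(1+\mu)$. In both cases there is $\delta>0$ such that $d_H(D^*,D_f)\leq c\rho_n$ with probability at least $1-n^{-\delta}$. In the first case this is Theorem~\ref{t:up}. In the second, work on \eqref{event} and compare $D^*$ with $[Z]$, where $Z$ is given by Lemma~\ref{l:center}.

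Let $D'$ be the estimator $\hat D$ computed with $a=2$. Its error is $O(\rho_n)$ with probability at least $1-n^{-1+o(1)}$. Return $D^*$ if $d_H(D^*,D')\leq w_n$, and $D'$ otherwise. If both error bounds hold, we return $D^*$. If the bound for $D'$ holds, the error is at most $2w_n$. The risk is therefore at most
\[
c\rho_n+2w_nn^{-\delta}+\sqrt d\,n^{-1+o(1)}=(c+o(1))\rho_n .
\]
It remains to let $c$ and $a$ decrease to their lower limits.
\end{proof}

\section{Proof of Theorem~\ref{t:low}}\label{a:low}
We dig many small pits in a flat edge, and each pit may or may not hold a spike in the shape of $L$. This gives equality in Lemma~\ref{l:overlap}. An estimator that satisfies the inclusions has to decide correctly for every pit.

\begin{proof}[Proof of Theorem~\ref{t:low}]
Write points as $(u,z)\in\mathbb R^{d-1}\times\mathbb R$ and take $e=(0,-1)$, so that $C=\{z\leq-|u|\cot\alpha\}$. The set $(-C)^1$ is a union of translates of $-C$. It is therefore the epigraph of a $\cot\alpha$-Lipschitz function $\psi$, and $\psi(u)\geq\max(-1,|u|\cot\alpha-1/\mu)$. Put
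\[
\phi_0=\min(\psi,0),\qquad\phi_1(u)=\max\big(\phi_0(u),-|u|\cot\alpha\big).
\]
Both functions are $\cot\alpha$-Lipschitz, take values in $[-1,0]$, and vanish for $|u|\geq1/\cos\alpha$. The set between their graphs is $L$, up to part of its boundary. The origin lies on the graph of $\phi_1$, whereas $B(0,1)$ lies above the graph of $\phi_0$.

Let $\Omega$ be the $1/8$-offset of $[3/8,5/8]^{d-1}\times\{3/8\}$. Its boundary has reach $1/8$ and contains the flat face $[3/8,5/8]^{d-1}\times\{1/2\}$. Fix $\eta>0$ and let $s=(1+\eta)c\rho_n$. Choose points $u_1,\dots,u_J$ in $[15/32,17/32]^{d-1}$, at mutual distance at least $4s/\cos\alpha$, with $J=n^{(d-1)/d+o(1)}$. Put $z_j=(u_j,1/2)$. For $\tau\in\{0,1\}^J$, let $\Omega_\tau$ be the compact set obtained from $\Omega$ by lowering this face to the graph of
\[
u\longmapsto\frac12+s\min_j\phi_{\tau_j}\Big(\frac{u-u_j}{s}\Big),
\]
which is a $\cot\alpha$-Lipschitz function. Let $f_\tau=(1+\eta)l\,\mathbf 1_{\Omega_\tau}$.

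We check that $f_\tau\in\F^S$ for large $n$. Assumptions \textbf{A1}, \textbf{A2} and \textbf{A4} are clear. The jump set is at distance at least $1/4$ from $\partial Q$, and it lies in the union of $\partial\Omega$ and a $\cot\alpha$-Lipschitz graph. This gives \textbf{A5} for $S$ large in terms of $d$ and $\mu$.

For \textbf{A3}, let $0<d_{f_\tau}(x)<R$. The points of $K_{f_\tau}$ nearest to $x$ lie on $\partial\Omega_\tau$. If $|x-z_j|\geq2R$ for all $j$, then $\partial\Omega_\tau$ and $\partial\Omega$ agree in $B(x,R)$. The nearest point is then unique, and the gradient has norm $1$. Otherwise, each nearest point $p$ is within $3R$ of some $z_j$, so it is an interior point of the graph. Near $p$, the set $\Omega_\tau$ contains $p+C$, and the closure of its complement contains $p-C$. If $x\notin\Omega_\tau$, the ball $B(x,|x-p|)$ misses $p+C$ near $p$. Hence $x-p$ lies in the polar cone of $C$, that is, $\langle-e,x-p\rangle\geq\mu|x-p|$. If $x\in\Omega_\tau$, the same holds with $e$ in place of $-e$. Now \eqref{grad} gives \textbf{A3}, and also $\operatorname{reach}_\mu(D_{f_\tau})\geq R$.

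If $\tau_j=1$, then $z_j\in D_{f_\tau}$. If $\tau_j=0$, then $d_{f_\tau}(z_j)\geq s>c\rho_n$. So the inclusions $D_{f_\tau}\subset\hat D\subset D_{f_\tau}^{c\rho_n}$ imply that $\tau_j=\mathbf 1\{z_j\in\hat D\}$ for every $j$.

We have $f_\tau=f_0+(1+\eta)l\sum_j\tau_j\mathbf 1_{L_j}$, where the sets $L_j$ are disjoint and equal to $z_j+sL$ up to boundary points. Since $L$ is a convex body and $Ns\to\infty$, the set $L_j$ contains $n_j=(1+o(1))nVs^d$ design points. Put
\[
\Delta_j^2=(1+\eta)^2l^2n_j/\sigma^2=(1+o(1))(1+\eta)^{d+2}c^d\log n .
\]
Under the uniform prior on $\tau$, the bits are independent given the data. The smallest error probability for the $j$-th bit is $\Phi(-\Delta_j/2)=n^{-(1+\eta)^{d+2}c^d/8+o(1)}$, where $\Phi$ is the Gaussian distribution function. As $(d-1)/d=c_*^d/8$, we obtain
\[
\mathcal E_n(\F^S,c\rho_n)\geq1-\prod_j\big(1-\Phi(-\Delta_j/2)\big)\geq1-\exp\Big(-n^{(c_*^d-(1+\eta)^{d+2}c^d)/8+o(1)}\Big).
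\]
Since $\eta$ is arbitrary, both claims on $\mathcal E_n$ follow.

Finally, $d_H(\hat D,D_f)\leq r/2$ implies $D_f\subset Q\cap\hat D^{r/2}\subset D_f^r$. So $\mathcal R_n(\F^S)\geq(r/2)\,\mathcal E_n(\F^S,r)$. Take $r=c\rho_n$ and let $c\uparrow c_*$.
\end{proof}

\section{Proofs of Theorem~\ref{t:adapt} and Proposition~\ref{p:no}}\label{a:adapt}
For $\theta=(\mu,R,l)$, write $\F(\theta)=\F_d(\omega,\mu,R,l)$ and $W(\theta)=l^2V(\mu)$. These classes are not ordered by $W$, so we need a version of Lemma~\ref{l:diam} for two different classes.

\begin{lmm}\label{l:cross}
Fix $T$, $\theta=(\mu,R,l)$ and $\theta'=(\mu',R',l')$, and let $W=\min(W(\theta),W(\theta'))$. If $f\in\F(\theta)$ and $g\in\F(\theta')$ are $T$-close, then
\[
d_H(D_f,D_g)\leq\Big(\tfrac2{\sqrt3}\,(2T/W)^{1/d}+o(1)\Big)h .
\]
\end{lmm}
\begin{proof}
By symmetry, it is enough to bound $r=d_g(x)=O(h)$ for $x\in D_f\setminus D_g$. Both signals belong to the class whose parameters are the coordinatewise minimum of $\theta$ and $\theta'$. So Lemma~\ref{l:overlap} applies with $V(\min(\mu,\mu'))$. In each case below, we insert a volume bound into \eqref{half} and use Lemma~\ref{l:close}(b).

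If $\mu\leq\mu'$, Lemma~\ref{l:overlap} gives $W(\theta)r^d\leq(2T+o(1))h^d$.

If $\mu\leq\sqrt3/2$, then \eqref{density} and Lemma~\ref{l:cone}(a) give $(\sqrt3/2)^dW(\theta)r^d\leq(2T+o(1))h^d$.

If $\mu>\max(\mu',\sqrt3/2)$, let $b_1,b_2$ be the limits of $f$ at $x$. There is a point of $D_g$ within $O(h)$ of $x$, and two limits of $g$ at this point differ by at least $l'$. By Lemma~\ref{l:close}(c), $|b_1-b_2|\geq l'-o(1)$. We can thus take $\ell=l'$ in \eqref{half}, and Lemma~\ref{l:overlap} gives $W(\theta')r^d\leq(2T+o(1))h^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:adapt}]
Enumerate the rational points $\theta_1,\theta_2,\dots$ of $(0,1)\times(0,\infty)^2$, and the positive rationals $T_1,T_2,\dots$. Choose $n_k$ such that, for $n\geq n_k$, the term $o(1)$ in Lemma~\ref{l:cross} is at most $1/k$ for all choices among $\theta_1,\dots,\theta_k$ and $T_1,\dots,T_k$. Let $k_n$ be the largest $k\leq n$ with $n_k\leq n$, or $1$ if there is none. Then $k_n\to\infty$, and $k_n$ depends only on $n$, $d$ and $\omega$. The list used by $\tilde D$ is $\theta_1,\dots,\theta_{k_n}$. Ties between triples, and between unions of cells, are broken in a fixed order.

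Fix $\mu,R,l,\sigma$ and a small $\eta>0$. Since $V$ is continuous, there is a rational $\theta$ with $\F_d(\omega,\mu,R,l)\subset\F(\theta)$ and $W(\theta)\geq(1-\eta)l^2V(\mu)$. Take a rational $T$ between $16(1+\eta)\sigma^2$ and $16(1+2\eta)\sigma^2$. For large $n$, both are among the first $k_n$ terms of their lists.

With $a=2$, the event \eqref{event} fails with probability at most $n^{-1+2\eta+o(1)}=o(\rho_n)$. On this event, $\F(\theta)$ contains the accepted signal $f$. So the selected triple $\theta'$ has $W(\theta')\geq W(\theta)$, and the selected signal $g$ is $T$-close to $f$. By Lemma~\ref{l:cross},
\[
d_H(\tilde D,D_f)\leq\frac2{\sqrt3}\left(\frac{32(1+2\eta)}{1-\eta}\right)^{1/d}\rho_n+\frac h{k_n}+o(h).
\]
The loss is always at most $\sqrt d$. Take expectations, let $n\to\infty$, and then let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:no}]
Let $B_1$ and $B_2$ be the closed balls of radius $1/10$ centered at $(1/4,1/2,\dots,1/2)$ and $(3/4,1/2,\dots,1/2)$. Suppose that such a sequence of estimators $\hat D$ exists. For each fixed $t\in(0,1]$, its risk at the signal $\mathbf 1_{B_1}+t\mathbf 1_{B_2}$ tends to $0$. So, if $t_n\to0$ slowly enough, $\mathbb E\,d_H(\hat D,\partial B_1\cup\partial B_2)\to0$ under $\mathbf 1_{B_1}+t_n\mathbf 1_{B_2}$.

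Let $u_n:Q\to[0,1]$ be continuous and equal to $\mathbf 1_{B_2}$ on the grid. The functions $t_nu_n$ tend to $0$ uniformly, so they have a common modulus of continuity $\omega$. The signals $\mathbf 1_{B_1}+t_nu_n$ all belong to $\F_d(\omega,\mu,R,1)$. They give the data the same law as before, but their jump set is $\partial B_1$. The risk along this sequence does not tend to $0$, a contradiction.
\end{proof}
\end{document}
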